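# UNIVERSALITY OF MATCHING EQUILIBRIA FOR FINITELY DESCRIBED MATCHING FOR TEAMS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For four classes of matching for teams problems with rational polyhedral data, we determine which convex sets occur as the set of equilibrium quality measures. Up to affine homeomorphism, they are exactly the non-empty subsets of the Hilbert cube defined by a computably enumerable list of rational linear inequalities. Every such set is the set of 2-Wasserstein barycenters of three planar measures, each a finite mixture of uniform distributions on segments. It is also the set of weighted 1-Wasserstein barycenters of four piece-wise constant planar densities. In each class, the equilibrium set of a single instance has every non-empty metrizable compact convex set as an exposed face. Transfer functions are also universal, for three categories with one-dimensional types and piece-wise affine costs. It follows that, in the four classes, the sub-optimality of an approximate equilibrium gives no computable bound on its distance to a true one, even when the equilibrium quality measure is unique.

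*Key words and phrases.* matching for teams; Wasserstein barycenter; universality; error bounds; computability.

## 1. Introduction

This paper determines what the equilibria of a matching for teams problem can look like when the problem is specified by finitely many rational numbers. The model is due to Carlier and Ekeland [7].

**Assumption 1.1** (Matching for teams). *The type spaces $\mathcal X_1,\dots,\mathcal X_N$ and the quality space $\mathcal Z$ are compact metric spaces. Category $i$ has a type measure $\mu_i\in\mathcal P(\mathcal X_i)$ and a continuous cost $c_i:\mathcal X_i\times\mathcal Z\to\mathbb R$.*

**Definition 1.2** (Matching equilibrium). *Continuous transfer functions $\varphi_i:\mathcal Z\to\mathbb R$, a quality measure $\nu\in\mathcal P(\mathcal Z)$, and couplings $\gamma_i$ of $\mu_i$ and $\nu$ form a matching equilibrium if $\sum_i\varphi_i=0$ and*
$$c_i(x,z)-\varphi_i(z)=\varphi_i^{c_i}(x):=\min_{z'\in\mathcal Z}\{c_i(x,z')-\varphi_i(z')\}\qquad\gamma_i\text{-a.e., for every }i.$$

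Let $W_{c_i}$ denote the optimal transport cost associated with $c_i$.

**Theorem 1.3** (Carlier and Ekeland [7]). *Matching equilibria exist. A triple is a matching equilibrium if and only if each $\gamma_i$ is an optimal coupling, $\nu$ solves*
$$\min_{\nu\in\mathcal P(\mathcal Z)}\ \sum_{i=1}^N W_{c_i}(\mu_i,\nu),\tag{MT}$$
*and $(\varphi_i)$ maximizes $\sum_i\int\varphi_i^{c_i}\,d\mu_i$ among continuous functions with zero sum.*

We write $\mathcal E$ for the set of solutions of (MT), that is, of equilibrium quality measures. It is convex and weakly compact.

Neufeld and Xiang [17] gave an algorithm that computes feasible primal and dual solutions with certified sub-optimality. They proved that subsequences of its outputs converge to true equilibria [17, Theorem 2.16], and in their experiments they read a small certified gap as evidence that a true equilibrium is near. That convergence comes without a rate, and two questions remain. What are the true equilibria of the finitely described instances that such algorithms accept? How fast can they be approached?

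With finitely many types and qualities, $\mathcal E$ is a polytope. One might expect piece-wise constant densities to be almost as tame. We show that they already produce every convex set that computability permits.

**Related work.** Barycenters of discrete measures solve a finite linear program [4]. They can be computed in polynomial time in fixed dimension [2] and are NP-hard to compute in general [3]. Finding a sparse one is NP-hard for three planar measures [5]. For continuous data, the optimal value can be approximated by linear programs [8, 17]. A 2-Wasserstein barycenter is unique if one measure is absolutely continuous [1], and Hölder stable under further regularity assumptions [6]. Lee, Boche, and Kutyniok [15] showed that several optimizer maps are not computable, including one for Kantorovich potentials. Their argument uses discontinuity in real-valued inputs and does not apply to exactly given rational data.

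The closest earlier result is the theorem of De Loera and Onn [9] that every rational polytope is a three-way transportation polytope. Ours is an infinite-dimensional counterpart in which the input remains finite. The equivalence of finite and enumerable presentations is modeled on theorems of Higman [12] for groups and Hochman [13] for symbolic dynamics.

Several ingredients of the proof have known sources. Turing machines were embedded in piece-wise affine maps by Moore [16]. A circle map with slopes built from 2 and 3 underlies Kari's aperiodic tiles [14]. Switching configurations are standard in discrete tomography (see [11]), and the link between projections and barycenters appears in [10].

**Contributions and outline of the paper.**

1. In each of the four classes of Setting 2.1, any non-empty effective set of densities can be prescribed as the set of equilibrium densities in a fixed window (Theorem 2.4). For one-dimensional types and piece-wise affine costs, the same holds for the slopes of the transfer functions (Theorem 2.5).
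2. We classify the sets $\mathcal E$ in these classes (Theorem 2.6) and construct a universal instance (Corollary 2.7).
3. We show that approximate equilibria in these classes have no computable rate of convergence (Theorem 2.8).

Section 2 states these results. Section 3 describes the construction, and Section 4 contains the proofs.

**Notions and notations.** A *step measure* on $\mathbb R$, or a *segment measure* on $\mathbb R^2$, is a finite non-negative rational combination of uniform distributions on non-degenerate intervals, or segments, with rational endpoints. A *rational discrete measure* is a probability measure with finitely many rational atoms and rational weights. Piece-wise affine functions have finitely many pieces and rational data. We write $T_\#\mu$ for a push-forward, $\|\cdot\|$ for the Euclidean norm, and $W_1$ for the 1-Wasserstein distance. Finally, $\mathcal D$ is the set of measurable $f:[0,1]\to[0,1]$, modulo null sets, with the weak* topology.

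## 2. Universality of matching equilibria

### 2.1. Finitely described instances and effective convex sets

**Setting 2.1.** *We consider the following classes of instances.*

- **(S1)** *2-Wasserstein barycenters.* Here $N=3$, $\mathcal X_i=\mathcal Z=[0,1]^2$, $c_i(x,z)=\frac13\|x-z\|^2$, and the $\mu_i$ are segment measures.
- **(S2)** *Uniform one-dimensional types.* Here $N=3$, $\mathcal X_i=\mathcal Z=[0,1]$, the $\mu_i$ are uniform, and the $c_i$ are continuous and piece-wise affine.
- **(S3)** *Linear assessments of quality.* Here $N=4$, $\mathcal X_i=[-2,2]$, $\mathcal Z=[0,1]^2$, the $\mu_i$ are step measures, and $c_i(x,z)=|x-\langle s_i,z\rangle|$. The $s_i$ are any fixed pairwise non-parallel rational unit vectors.
- **(S4)** *Location with Euclidean travel costs.* Here $N=4$, $\mathcal X_i=\mathcal Z=[0,1]^2$, and $c_i(x,z)=\omega_i\|x-z\|$ with $\omega=(5,10,9,4)$. Each $\mu_i$ has a density that is a finite rational combination of indicators of rational polygons.

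**Definition 2.2** (Effective sets). *A set $C\subseteq[0,1]^{\mathbb N}$ is effective if it is the solution set of a computably enumerable list of rational linear inequalities, each involving finitely many coordinates.*

*A set $K\subseteq\mathcal D$ is effective if it is the solution set of a computably enumerable list of inequalities*
$$\sum_{k=1}^n\operatorname*{ess\,sup}_{I_k}\,(w_kf)\le b,\tag{2.1}$$
*where $w_k,b\in\mathbb Q$ and the $I_k$ are non-empty open rational intervals. In both cases, the set is presented by a program that enumerates the list.*

Effective sets are compact and convex.

**Example 2.3.**

(i) If $f:[0,1]\to[0,1]$ is a computable continuous function, then $\{f\}$ is effective. One lists all strict rational upper and lower bounds for $f$ on closed rational intervals.

(ii) If $C\subseteq[0,1]^{\mathbb N}$ is effective, so is its affinely homeomorphic copy
$$K_C=\Big\{\sum_{n\ge1}\theta_n\mathbf 1_{(2^{-n},\,2^{1-n})}:\theta\in C\Big\}.$$
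Indeed, $f$ is constant on $I$ exactly when $\operatorname{ess\,sup}_If+\operatorname{ess\,sup}_I(-f)\le0$.

### 2.2. Quality measures and transfer functions

**Theorem 2.4** (Universality of quality measures). *Fix one of the classes (S1)–(S4). There are a closed rational interval or parallelogram $\mathcal W$, a rational affine function $\pi$ with $\pi(\mathcal W)=[0,1]$, and rationals $\kappa,r>0$ with the following property. From a program presenting a non-empty effective set $K\subseteq\mathcal D$, one can compute an instance in the class such that:*

*(i) no $\nu\in\mathcal E$ has mass at a distance in $(0,r)$ from $\mathcal W$;*

*(ii) every $\nu\in\mathcal E$ satisfies $\pi_\#(\nu|_{\mathcal W})=\kappa f_\nu(x)\,dx$ for some $f_\nu\in K$;*

*(iii) the map $\nu\mapsto f_\nu$ is an affine homeomorphism from $\mathcal E$ onto $K$.*

For example, three segment measures can have a unique barycenter whose density in the window is proportional to $e^{-x^2}$, or is continuous and nowhere differentiable.

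**Theorem 2.5** (Universality of transfer functions). *From a program presenting a non-empty effective set $K\subseteq\mathcal D$, one can compute an instance with $N=3$ and the following properties.*

*(i) The spaces $\mathcal X_i$ and $\mathcal Z\supseteq[0,1]$ are finite unions of compact rational intervals, the $\mu_i$ are step measures, and the $c_i$ are continuous and piece-wise affine.*

*(ii) The map $(\varphi_i)\mapsto\frac12(1-\varphi_1')|_{[0,1]}$ is an affine bijection from the equilibrium transfer functions, modulo additive constants, onto $K$.*

### 2.3. Classification of the sets of equilibria

**Theorem 2.6** (Classification). *Fix one of the classes (S1)–(S4). Up to affine homeomorphism, the sets $\mathcal E$ of its instances are exactly the non-empty effective subsets of $[0,1]^{\mathbb N}$.*

Thus $\mathcal E$ can be a round disc, the Hilbert cube, or the simplex of shift-invariant probability measures on $\{0,1\}^{\mathbb N}$. For faces of $\mathcal E$, the computability restriction disappears.

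**Corollary 2.7** (A universal instance). *Each class (S1)–(S4) contains an instance with the following property. Every non-empty metrizable compact convex subset of a Hausdorff locally convex space is affinely homeomorphic to $\operatorname{argmin}_{\nu\in\mathcal E}\int V\,d\nu$ for some continuous $V:\mathcal Z\to\mathbb R$.*

### 2.4. Convergence of approximate matching equilibria

**Theorem 2.8** (No computable rate). *Fix one of the classes (S1)–(S4). There is a constant $c>0$ such that the following statements hold.*

*(i) Let $\mathsf A$ be an algorithm that returns a rational discrete measure $\mathsf A(\mathcal I,n)$ on $\mathcal Z$ for every instance $\mathcal I$ of the class and every $n\ge1$. Then some instance has $\mathcal E=\{\nu^\star\}$ and*
$$W_1(\mathsf A(\mathcal I,n),\nu^\star)\ge c\,4^{-n}\qquad\text{for all }n\ge1.$$

*(ii) Let $\epsilon(\mathcal I,n)$ be any computable positive rational tolerance. Then some instance has $\mathcal E=\{\nu^\star\}$ and admits, for every $n\ge1$, an $\epsilon(\mathcal I,n)$-optimizer $\nu_n$ of (MT) with $W_1(\nu_n,\nu^\star)\ge c\,4^{-n}$.*

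*(iii) For some instance, no computable sequence $(\nu_l)$ of rational discrete measures satisfies $\min_{\nu\in\mathcal E}W_1(\nu_l,\nu)\le2^{-l}$ for all $l$. In particular, no element of $\mathcal E$ is computable.*

*Moreover, some instance of the form in Theorem 2.5 has no computable equilibrium transfer functions.*

By (ii) with $n=1$, no computable choice of tolerance guarantees even a fixed small accuracy. Tolerances that decrease rapidly in $n$ rule out Hölder and logarithmic error bounds, even with constants depending on the instance.

**Remark 2.9.** In (S1), dimension two and singular measures are both needed for Theorem 2.6, since the barycenter is unique on the line or when one measure is absolutely continuous [1]. In (S2)–(S4), all type measures are absolutely continuous. Our instances are constructed for the purpose, and we make no claim about the particular experiments in [17] or about $N=2$.

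## 3. Construction of the instances

The first step replaces an enumerable list of inequalities by a finite one.

**Definition 3.1** (Affine system). *An affine system has unknowns $f_1,\dots,f_n\in\mathcal D$ and finitely many constraints*
$$\sum_kw_kf_{j_k}(a_kx+b_k)\le b\qquad\text{for a.e. }x\in I.$$
*Here the sum is finite, $I\subseteq[0,1]$ is a non-degenerate interval, all data are rational, $a_k>0$, and $a_kI+b_k\subseteq[0,1]$.*

**Proposition 3.2** (Finite presentation). *From a program presenting an effective set $K\subseteq\mathcal D$, one can compute an affine system whose solution set is mapped bijectively onto $K$ by $(f_j)\mapsto f_1$.*

The second step turns the constraints into three marginal conditions.

**Proposition 3.3** (Three marginals). *From an affine system one can compute:*

- *a step measure $\lambda$ of mass 2, whose support $Y$ consists of $[0,\frac13]$ and finitely many disjoint closed intervals in $[\frac23,1]$;*
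- *maps $T_\tau:Y\to\mathbb R$, $\tau\in\mathbb Z_3$, that are rational, affine, and non-constant on each of these intervals;*
- *step probability measures $\rho_\tau\le T_{\tau\#}\lambda$.*

*The solutions of the system are in bijection with*
$$\Sigma=\{\sigma\in\mathcal P(Y):T_{\tau\#}\sigma=\rho_\tau\text{ for all }\tau\}.$$
*Each $\sigma\in\Sigma$ satisfies $\sigma\le\lambda$ and has density $f_1(3y)$ on $[0,\frac13]$.*

The third step replaces the maps $T_\tau$ by four fixed linear projections.

**Proposition 3.4** (Four projections). *Fix pairwise non-parallel $v_1,\dots,v_4\in\mathbb Q^2$, non-zero rational linear forms $\ell_j$ with $\ell_j(v_j)=0$, and an open cone $\mathcal C$ containing the $v_j$. From the data of Proposition 3.3, one can compute a segment measure $\Lambda$ of mass 2, with support $S$, and step probability measures $m_j\le\ell_{j\#}\Lambda$ with the following properties.*

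*(i) There is a bijection $\sigma\mapsto\nu_\sigma$ from $\Sigma$ onto*
$$\mathcal F=\{\nu\in\mathcal P(\mathbb R^2):\ell_{j\#}\nu=m_j,\ j=1,\dots,4\},$$
*and $\nu_\sigma\le\Lambda$.*

*(ii) The difference of any two distinct points of $S$ lies in $\mathcal C\cup(-\mathcal C)$.*

*(iii) The set $S$ lies in a fixed bounded set. For a fixed window $(\mathcal W,\pi,r)$, no point of $S$ is at a distance in $(0,r)$ from $\mathcal W$, and $\pi_\#(\nu_\sigma|_{\mathcal W})=\frac1{36}f_1\,dx$.*

Here and below, "fixed" means independent of the affine system. The last step realizes the four projections with three measures.

**Proposition 3.5** (Three planar measures). *Apply Proposition 3.4 with the directions $(1,1),(2,1),(3,1),(6,1)$ and $\mathcal C=\{(p,q):0<q<2p\}$. One can compute segment probability measures $\mu_1,\mu_2,\mu_3$, carried by thirteen fixed segments, with the following property.*

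*If $\mathcal F\ne\emptyset$, their 2-Wasserstein barycenters with equal weights are in bijection with $\mathcal F$. The barycenter corresponding to $\nu$ coincides with $\frac1{12}A_\#\nu$ on $A(\mathcal Q)$. Here $A$ is a fixed invertible rational affine map, and $\mathcal Q$ is a fixed square containing $S\cup\mathcal W$ in its interior.*

**Remark 3.6.** Propositions 3.2–3.4 allow $K=\emptyset$. Let $K$ be empty exactly when a given program halts. It follows that no algorithm decides whether four step measures are the projections of a planar probability measure along four fixed distinct rational directions.

## 4. Proof of theoretical results

### 4.1. Proof of Proposition 3.2

The dyadic scales of $(0,1]$ will serve as time, and the orbits of an irrational rotation within each scale as tapes.

*Step 1: layers.* Let $\mathbb T=(\frac12,1]$, and define $R:\mathbb T\to\mathbb T$ by $R\xi=\frac32\xi$ for $\xi\le\frac23$ and $R\xi=\frac34\xi$ otherwise. The map $\log_2$ conjugates $R$ to the rotation of $\mathbb R/\mathbb Z$ by the irrational number $\log_2\frac32$. Hence $R$ preserves $d\xi/\xi$, and all its non-zero powers are ergodic.

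For $g\in\mathcal D$ and an integer $t\ge0$, let $g_t(\xi)=g(2^{-t}\xi)$ for $\xi\in\mathbb T$. A *layer constraint* is an inequality
$$\sum_kw_k\,g^k_{t+e_k}(R^{h_k}\xi)\le b\qquad\text{for all }t\ge0\text{ and a.e. }\xi,$$
where $e_k\in\{0,1\}$ and $h_k\in\{-1,0,1\}$.

Affine systems can express layer constraints. Let $J$ be one of $(\frac12,\frac23]$, $(\frac23,\frac34]$, $(\frac34,1]$. On $J$, each $R^{h_k}$ is multiplication by a rational $r_{k,J}$. Introduce an unknown $\chi^J$ that equals $\mathbf 1_J$ on $\mathbb T$ and satisfies $\chi^J(x/2)=\chi^J(x)$. Then $\chi^J_t=\mathbf 1_J$ for all $t$. With $M=|b|+\sum_k|w_k|$, the layer constraint is equivalent to the three constraints
$$\sum_kw_k\,g^k(2^{-e_k}r_{k,J}\,x)\le b+M(1-\chi^J(x))\qquad\text{for a.e. }x\in(0,\max J].$$

*Step 2: a sequence of instructions that tests membership in $K$.* Put $F(\xi)=f_1(2\xi-1)$, and regard (2.1) as a condition on $F$, with intervals in $\mathbb T$.

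Let $E=(\frac23,1]$. The arc $R^{-h}E$ runs from $R^{-h-1}(1)$ to $R^{-h}(1)$. For $i>j\ge0$, it follows that
$$\sum_{h=j}^{i-1}\mathbf 1_E\circ R^h=\mathbf 1_{\text{arc from }R^{-i}(1)\text{ to }R^{-j}(1)}+\big\lfloor(i-j)\log_2\tfrac32\big\rfloor.$$
Call an interval *admissible* if its endpoints lie in the dense set $\{R^{-h}(1):h\ge0\}$. Taking a complement if necessary, its indicator is a computable integer combination of $1$ and the functions $\mathbf 1_E\circ R^h$, $h\ge0$.

Replace each inequality (2.1) by all those obtained by shrinking the $I_k$ to admissible intervals. This does not change $K$. With $M=|b|+\sum_k|w_k|$, each new inequality is equivalent to the family
$$\sum_kw_kF\circ R^{h_k}\le b+M\sum_k(1-\mathbf 1_{I_k}\circ R^{h_k})\quad\text{a.e.},\qquad h_1,\dots,h_n\ge0.\tag{4.1}$$
Indeed, (2.1) clearly implies (4.1). If (2.1) fails, there are sets $E_k\subseteq I_k$ of positive measure with $\sum_k\inf_{E_k}w_kF>b$. By ergodicity, the $h_k$ can be chosen successively so that $\bigcap_kR^{-h_k}E_k$ has positive measure. Then (4.1) fails on this set.

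A *literal* is a function $g\circ R^h$ or $1-g\circ R^h$, where $g\in\{F,\mathbf 1_E,1\}$ and $h\ge0$. After clearing denominators, (4.1) says that a sum of literals is at most an integer. Adding copies of the literal $1$ brings it to the form $\sum_j2^{-m}g_j\le1$, with literals $g_j$.

Consider two registers $u,v:\mathbb T\to\mathbb R$, initially zero, and the nine instructions
$$u\leftarrow F,\quad u\leftarrow\mathbf 1_E,\quad u\leftarrow1,\quad u\leftarrow u\circ R,\quad u\leftarrow1-u,\quad u\leftarrow u/2,$$
$$v\leftarrow v+u,\quad v\leftarrow0,\quad\text{idle}.$$
A finite block of instructions resets $v$ and accumulates $\sum_j2^{-m}g_j$ in it. Throughout the block, $0\le u\le1$ and $v$ increases from zero.

From the given program we can therefore build a non-halting Turing machine, with states labeled by instructions, that has the following property. If the labels of its successive states are executed, then $u$ and $v$ stay in $[0,1]$ almost everywhere at all times if and only if $f_1\in K$. Inserting idle steps does not affect this.

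*Step 3: running the machine on the circle.* We may assume that the machine *sweeps*, in the following sense. Cell $0$ holds an end marker $\triangleright$, and all other cells are initially blank. The head moves right from the marker to the first blank cell, writes a work symbol there, and moves left until it is back at the marker. On the way it replaces work symbols by work symbols, and its state records its direction. Any machine can be simulated in this way, one step per round, by marking the position of the simulated head. Round $k\ge1$ starts at time $k(k-1)$, and the head reads cell $k$ at time $k^2$.

We add one rule, which a lone machine never uses. A head that is moving right and reads $\triangleright$ leaves it unchanged and turns back in a new state $\dagger$. A head in state $\dagger$ blanks its cell and moves left, except that it disappears after blanking a marker.

Now take $\mathbb T$ as the set of cells, with $R\xi$ the right neighbor of $\xi$. Start one copy of the machine at every point of $O_1=E$, and leave the other cells blank. Define
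$$O_{k+1}=O_k\setminus R^{-k}O_k.$$
Distinct points of $O_k$ on the same orbit are at least $k$ steps apart. Every $O_k$ has positive measure. Indeed, if $O_k$ has positive measure and $O_{k+1}$ is null, then $O_k$ is $R^k$-invariant modulo null sets. Since $O_k\subseteq E$, this contradicts ergodicity.

We claim that the configuration at time $k(k-1)$ is as follows.

- Each $\xi\in O_k$ is the origin of an exact copy of the lone machine, occupying $\xi,\dots,R^{k-1}\xi$.
- For $k\ge2$, each point of $O_{k-1}\setminus O_k$ holds a marker and a head in state $\dagger$.
- All other cells are blank and have no head.

This holds for $k=1$. Suppose that it holds for $k$. The heads in state $\dagger$ and their markers disappear after one step. The other copies run in unison until time $k^2$, when the head from $\xi$ reads $R^k\xi$. That cell holds a marker if $R^k\xi\in O_k$, and is blank otherwise. In the second case $\xi\in O_{k+1}$, and the copy finishes the round normally. In the first case it erases its own work cells and reaches $\xi$ in state $\dagger$ at time $k(k+1)$. At every step all moving heads move in the same direction, so they never meet. This proves the claim.

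Consequently, at each time, all heads not in state $\dagger$ have the state of the lone machine, and they occupy a set of positive measure.

*Step 4: the system.* The evolution in Step 3 is a cellular automaton. Its letters are tape symbols, with or without a head state, and it has a nearest-neighbor rule $\mathsf r(a,b,c)$, defined arbitrarily on triples that never occur. Introduce an unknown $s^a$ for each letter, prescribe $s^a_0$ according to the initial configuration, and impose
$$\sum_as^a_t=1,\qquad s^{\mathsf r(a,b,c)}_{t+1}\ge s^a_t\circ R^{-1}+s^b_t+s^c_t\circ R-2.$$
By induction on $t$, the unique solution is the one in which $s^a_t$ indicates the cells holding $a$ at time $t$.

For each instruction $j$, introduce an unknown $\iota^j$. Impose $\iota^j_t\circ R=\iota^j_t$ and $\sum_j\iota^j_t=1$. Also impose $\iota^j_t\ge s^a_t$ whenever the letter $a$ contains a state other than $\dagger$ with label $j$. By ergodicity, each $\iota^j_t$ is constant. By Step 3, these constraints have exactly one solution: $\iota^j_t=1$ for the instruction issued at time $t$, and $\iota^j_t=0$ for the others.

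Finally, introduce unknowns $\bar F,u,v$ with $\bar F(\frac{1+x}2)=f_1(x)$, $\bar F_{t+1}=\bar F_t$, and $u_0=v_0=0$. The function $\mathbf 1_E$ is available as a sum of two of the $\chi^J_t$. Let $U^j_t,V^j_t$ be the affine expressions obtained by applying instruction $j$ to $(u_t,v_t)$, and impose
$$|u_{t+1}-U^j_t|\le2(1-\iota^j_t),\qquad|v_{t+1}-V^j_t|\le2(1-\iota^j_t).$$
These constraints force $u$ and $v$ to execute the instructions. By Step 1 we have an affine system, and $f_1$ determines all its other unknowns. By Step 2, they lie in $\mathcal D$ exactly when $f_1\in K$. ∎

### 4.2. Proof of Proposition 3.3

Turn each inequality into an equation by adding a large multiple of a slack unknown, required to vanish outside $I$. The slack is uniquely determined. Scale each equation so that all ratios $w_k/a_k$ are integers, and repeat terms. Each equation then reads
$$\sum_o\varsigma_o\,m_oa_o\,f_{j(o)}(a_ox+b_o)=b\qquad\text{for a.e. }x\in I,\tag{4.2}$$
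with signs $\varsigma_o=\pm1$ and weights $m_o=1$. We call the terms $o$ *occurrences*.

By adding the equations $f_j-f_j=0$, we may assume that every unknown occurs. We may also assume that the numbers
$$d^+=b+\sum_{\varsigma_o=-1}m_oa_o,\qquad d^-=-b+\sum_{\varsigma_o=1}m_oa_o$$
are non-negative. Otherwise there is no solution, and we use the system $\{f_1=0,\ f_1=1\}$ instead.

Let $M$ be the number of occurrences. Add an unknown $f_0$ and the equation $Mf_0-f_1-\dots-f_1=0$ on $[0,1]$, with $M$ occurrences of $f_1$. Give the single occurrence of $f_0$ weight $M$. The total weight is now $3M$.

For each occurrence, take two copies $Y_o^\pm$ of $[0,1]$, each carrying the measure $\lambda=m_o\,dx$. We define three maps from their disjoint union to disjoint unions of intervals, together with target densities.

- $T_0$ superposes $Y_o^+$ and $Y_o^-$. The target density is $m_o$.
- $T_1$ superposes $Y_o^-$ and $Y_{o'}^+$, where $o'$ follows $o$ in a cyclic ordering of the occurrences of the same unknown. The target density is $m_o$.
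- For each equation, take two copies $I^\pm$ of $I$, with target densities $d^\pm$. The map $T_2$ sends the point $a_ox+b_o$ of $Y_o^\pm$ to the point $x$ of $I^{\pm\varsigma_o}$. It superposes the remaining parts of $Y_o^+$ and $Y_o^-$, with target density $m_o$.

Let $\rho_\tau$ be the target measures. Each has mass $3M$ and is dominated by $T_{\tau\#}\lambda$.

The condition $T_{0\#}\sigma=\rho_0$ says that $\sigma$ has densities $m_og_o$ on $Y_o^+$ and $m_o(1-g_o)$ on $Y_o^-$, for some $g_o\in\mathcal D$. The condition for $T_1$ says that $g_o=g_{o'}$, so we may write $g_o=f_{j(o)}$. The conditions on $I^+$ and on $I^-$ are then both equivalent to (4.2).

To finish, cut the $Y_o^\pm$ at the breakpoints of $T_2$. Place the positive copy belonging to $f_0$ on $[0,\frac13]$, and the other pieces on disjoint closed intervals in $[\frac23,1]$, by increasing rational affine maps. Place the target intervals disjointly in $\mathbb R$, and divide all measures by $3M$. Endpoints carry no mass, because $\rho_0$ has no atoms. The density on $[0,\frac13]$ is $f_0(3y)=f_1(3y)$. ∎

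### 4.3. Proof of Proposition 3.4

Rescale the forms so that $\ell_1(v_4)=\ell_2(v_4)=\ell_3(v_4)=1$ and $\ell_4=\ell_1-\ell_2$. Rescale $T_\tau$, and $\rho_\tau$ with it, so that $T_\tau$ is $\eta$-Lipschitz on $Y$ and $|T_\tau|\le\eta$, for a small fixed $\eta\le1$. Put
$$\Gamma_\tau(y)=y\,v_4+T_\tau(y)\,v_3.$$
For small $\eta$, the functions $\ell_1\circ\Gamma_\tau$ and $\ell_2\circ\Gamma_\tau$ are strictly increasing, and all chords of $\Gamma_\tau$ lie in $\pm\mathcal C$. Moreover, $\ell_3\circ\Gamma_\tau(y)=y$ and $\ell_4\circ\Gamma_\tau=\ell_4(v_3)T_\tau$.

Let $(A_0,A_1,A_2,B,C_0,C_1,C_2)=(L,L^2,\dots,L^7)$ for a large fixed integer $L$. We use twelve blocks $b=(\tau,\alpha,\beta)\in\mathbb Z_3\times\{0,1\}^2$, with centers
$$z_b=A_{\tau+\alpha}v_1+\beta Bv_2+C_\tau v_3.$$
For $\sigma\in\Sigma$, put $\sigma_b=\sigma$ if $\alpha+\beta$ is even and $\sigma_b=\lambda-\sigma$ otherwise. Define
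$$\Lambda=\frac1{12}\sum_b(z_b+\Gamma_\tau)_\#\lambda,\qquad\nu_\sigma=\frac1{12}\sum_b(z_b+\Gamma_\tau)_\#\sigma_b.$$

For large $L$, a combination of $L,\dots,L^7$ with coefficients in a fixed finite set is below a fixed bound in absolute value only if all its coefficients vanish. Hence the projections of distinct centers are far apart, except for the following pairs, whose projections coincide:
$$\ell_1:\ (\tau,0,\beta),(\tau,1,\beta);\qquad\ell_2:\ (\tau,\alpha,0),(\tau,\alpha,1);\qquad\ell_3:\ (\tau,1,\beta),(\tau+1,0,\beta).\tag{4.3}$$
The two blocks in each pair have opposite parity. Thus $\ell_{j\#}\nu_\sigma=m_j:=\frac12\ell_{j\#}\Lambda$ for $j\le3$. Define $m_4$ by substituting $\rho_\tau$ for $T_{\tau\#}\sigma$ in the formula for $\ell_{4\#}\nu_\sigma$. This makes sense even if $\Sigma$ is empty. Then $\sigma\mapsto\nu_\sigma$ is an injection into $\mathcal F$, and $\nu_\sigma\le\Lambda$.

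Conversely, let $\nu\in\mathcal F$. For $\nu$-almost every $z$, there are blocks $b_j=(\tau_j,\alpha_j,\beta_j)$ with $\ell_j(z)=\ell_j(z_{b_j})+O(1)$, where the constant does not depend on $L$. Hence
$$\ell_4(z_{b_4})-\ell_1(z_{b_1})+\ell_2(z_{b_2})=O(1).$$
The numbers $\ell_1(v_3),\ell_2(v_3),\ell_4(v_3)$ are all non-zero, so comparing the coefficients of the $C_\tau$ gives $\tau_1=\tau_2=\tau_4$. The coefficient of $B$ gives $\beta_1=\beta_4$. Therefore $\ell_1(z_{b_1})=\ell_1(z_{b_4})$, and $z=z_{b_4}+O(1)$.

So $\nu$ is carried by twelve balls around the centers, with radius independent of $L$. Let $\nu_b$ be the restriction of $12\nu$ to the ball around $z_b$, translated by $-z_b$.

Fix $\tau$. The measure $\sum_{\alpha,\beta}\nu_{(\tau,\alpha,\beta)}$ has the same projections under $\ell_1$, $\ell_2$, and $\ell_4$ as $2\Gamma_{\tau\#}\lambda$. In the coordinates $(\ell_1,\ell_2)$, these two measures are thus couplings of the same marginals, with the same integral of $(\ell_1-\ell_2)^2=\ell_4^2$. The second one is the monotone coupling, which is the unique minimizer of the quadratic cost on the line [19, Theorem 2.9]. Hence the two measures are equal.

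It follows that $\nu_b=\Gamma_{\tau\#}\sigma'_b$ for some measures $\sigma'_b$ on $Y$. The forms $\ell_1,\ell_2,\ell_3$ are injective on each $\Gamma_\tau(Y)$, so $\sigma'_b+\sigma'_{b'}=\lambda$ for every pair in (4.3). These pairs connect all twelve blocks. Therefore all even blocks carry one measure $\sigma$, and all odd blocks carry $\lambda-\sigma$. The fourth projection gives $T_{\tau\#}\sigma=\rho_\tau$. This proves (i).

Points of $S$ in different blocks differ by $\pm L^kv_j+O(L^{k-1})$ for some $j$ and some $k\ge1$. This proves (ii). For (iii), take
$$\mathcal W=\{z_{(0,0,0)}+yv_4+sv_3:0\le y\le\tfrac13,\ |s|\le1\},\qquad\pi=3y,$$
and recall that $Y$ does not meet $(\frac13,\frac23)$. ∎

### 4.4. Proof of Proposition 3.5

For $a\in\{1,\frac12\}$ and $i\in\mathbb Z_3$, define vectors $P_i^a,Q_i^a$ and numbers $d_a$ by the following table.

| $a$ | $P_0^a$ | $P_1^a$ | $P_2^a$ | $Q_0^a$ | $Q_1^a$ | $Q_2^a$ | $d_a$ |
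|---|---|---|---|---|---|---|---|
| $1$ | $(1,1)$ | $(5,3)$ | $(-7,-5)$ | $(2,-3)$ | $(-3,4)$ | $(-1,2)$ | $1$ |
| $\frac12$ | $(\frac12,1)$ | $(5,\frac{26}9)$ | $(-7,-\frac{130}{23})$ | $(2,-\frac{621}{221})$ | $(-3,\frac{115}{34})$ | $(-1,\frac{81}{34})$ | $\frac{32}{17}$ |

Each row lists a triangle and a multiple of its polar triangle. Direct computation gives
$$\langle P_i^a,Q_j^a\rangle=d_a\quad(i\ne j),\qquad\langle P_i^a,Q_i^a\rangle<0.\tag{4.4}$$

For $i\ne j$, let $t^a_{ij}(p,q)=pP^a_{i,1}+qQ^a_{j,1}$. The four forms with $i\ne0$ do not depend on $a$:
$$5p+2q,\qquad5p-q,\qquad-7p+2q,\qquad-7p-3q.$$
Like $p$ and $q$, they do not vanish on $\mathcal C$, so they are injective on $S$. The four forms with $i=0$ are $ap-3q$ and $ap-q$. They are multiples of the four forms $\ell_j$.

The eight forms take distinct values at $(1,1)$. Take a fixed square $\mathcal Q$ containing $S\cup\mathcal W$ in its interior, and translate everything by a large fixed multiple of $(1,1)$. Then $\mathcal Q\subset(0,\infty)^2$, and the eight forms map $\mathcal Q$ onto disjoint intervals.

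*The measures.* Put $H_1=0$ and $H_{1/2}=H$, for a large fixed integer $H$. Define
$$x_i^a(p)=pP_i^a+(0,H_a),\qquad y_j^a(q)=(qQ^a_{j,1},\,2qQ^a_{j,2})+(0,H_a).$$
As $(p,q)$ ranges over $\mathcal Q$, the $x_i^a$ trace six disjoint segments, and so do the $y_j^a$. Let
$$\mu_1=\frac1{12}\sum_{a,i}(x_i^a\circ p)_\#\Lambda,\qquad\mu_2=\frac1{12}\sum_{a,j}(y_j^a\circ q)_\#\Lambda.$$
For $\nu\in\mathcal F$, set $\nu^1_{i,i+1}=\nu^{1/2}_{i,i-1}=\nu$ and $\nu^1_{i,i-1}=\nu^{1/2}_{i,i+1}=\Lambda-\nu$. Define
$$\gamma_\nu=\frac1{12}\sum_a\sum_{i\ne j}\big(x_i^a\circ p,\ y_j^a\circ q,\ (t^a_{ij},0)\big)_\#\nu^a_{ij}.\tag{4.5}$$
Its first two marginals are $\mu_1$ and $\mu_2$. In the third marginal, the terms with $i\ne0$ combine into projections of $\Lambda$. The terms with $i=0$ are images of $m_j$ or of $\ell_{j\#}\Lambda-m_j$. So the third marginal is a segment measure $\mu_3$ on the horizontal axis, which can be computed without knowing $\nu$.

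*The optimal couplings.* For $\bar X=\frac13(X_1+X_2+X_3)$ we have
$$\frac13\sum_i\|X_i-Z\|^2=\|Z-\bar X\|^2+\frac13\sum_i\|X_i\|^2-\|\bar X\|^2.$$
By the gluing lemma, the barycenters are therefore exactly the laws of $\bar X$ under the couplings of $\mu_1,\mu_2,\mu_3$ that maximize $\mathbb E\sum_{i<j}\langle X_i,X_j\rangle$. At the point $(x,y,(t,0))$, this integrand equals
$$\mathsf b(x,y)-\tfrac12(t-x_1-y_1)^2+\tfrac12(t^2+x_1^2+y_1^2),\qquad\mathsf b(x,y):=2x_1y_1+x_2y_2.\tag{4.6}$$
The integral of the last term is determined by the marginals.

By Proposition 3.4(ii), $S$ lies on the graph of an increasing homeomorphism $U'$ of $\mathbb R$. Let $U$ be a primitive that vanishes at some point of $p(S)$, and let $U^*$ be its convex conjugate. Then $U$ on $p(S)$ and $U^*$ on $q(S)$ are bounded in terms of $\mathcal Q$ alone. On the supports of $\mu_1$ and $\mu_2$, define
$$\Phi(x_i^a(p))=2d_aU(p)+H_a\,pP^a_{i,2}+\tfrac12H_a^2,\qquad\Psi(y_j^a(q))=2d_aU^*(q)+2H_a\,qQ^a_{j,2}+\tfrac12H_a^2.$$

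Consider $\Phi+\Psi-\mathsf b$ at $(x_i^a(p),y_j^{a'}(q))$. For $a\ne a'$, it equals $\frac12H^2+O(H)$, which is positive. For $a=a'$, it equals
$$2d_a\big(U(p)+U^*(q)-pq\big)+2pq\big(d_a-\langle P_i^a,Q_j^a\rangle\big).$$
By Young's inequality and (4.4), this is non-negative. It vanishes exactly when $i\ne j$ and $(p,q)\in S$.

Together with (4.6), this gives an upper bound for the objective, and each $\gamma_\nu$ attains it. Hence, if $\mathcal F\ne\emptyset$, a coupling is optimal exactly when it has the form (4.5) for some measures $\nu^a_{ij}$ on $S$.

For such a coupling, the first two marginals give $\sum_{j\ne i}\nu^a_{ij}=\Lambda$ for all $i$, and $\sum_{i\ne j}\nu^a_{ij}=\Lambda$ for all $j$. Thus $\nu^a_{i,i+1}=\nu^a$ and $\nu^a_{i,i-1}=\Lambda-\nu^a$ for some measures $\nu^a$. The third marginal, restricted to the range of $5p+2q$, gives $\nu^{1/2}=\Lambda-\nu^1$. Restricted to the ranges of the four forms with $i=0$, it gives $\nu^1\in\mathcal F$. So the optimal couplings are exactly the $\gamma_\nu$ with $\nu\in\mathcal F$.

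*The barycenters.* On the term $(a,i,j)$ of (4.5),
$$\bar X=\tfrac13\big(2t^a_{ij}(p,q),\ pP^a_{i,2}+2qQ^a_{j,2}+2H_a\big).$$
For large $H$, the twelve images of $\mathcal Q$ are disjoint. For $(a,i,j)=(1,0,1)$ the map is $\frac13(2p-6q,\,p+8q)$, which is invertible. Let $A$ be its composition with the initial translation. The barycenter equals $\frac1{12}A_\#\nu$ on the image of the square, and in particular it determines $\nu$. ∎

### 4.5. Proof of Theorem 2.4

Apply Propositions 3.2 and 3.3. Since $K\ne\emptyset$, the sets $\Sigma$ and $\mathcal F$ are non-empty. The planar constructions lie in fixed bounded sets, so a fixed rational homothety and translation moves them into the unit square.

*(S1).* This follows from Proposition 3.5, with window $A(\mathcal W)$ and $\kappa=1/432$.

*(S2).* Extend $T_\tau$ to a continuous piece-wise affine function on $[0,1]$. Let $G_\tau$ be the distribution function of $\rho_\tau$, and put
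$$c_\tau(x,z)=|x-G_\tau(T_\tau(z))|+\operatorname{dist}(z,Y).$$
The objective of (MT) vanishes exactly when $\nu$ is carried by $Y$ and each $(G_\tau\circ T_\tau)_\#\nu$ is uniform. A probability measure $m$ has uniform image under $G_\tau$ if and only if $m=\rho_\tau$. The "only if" part follows from
$$m(G_\tau<G_\tau(x))\le m((-\infty,x])\le m(G_\tau\le G_\tau(x)).$$
Hence $\mathcal E=\Sigma$. Take $\mathcal W=[0,\frac13]$, $\pi(y)=3y$, and $\kappa=r=\frac13$.

*(S3).* Apply Proposition 3.4 with $\ell_i=\langle s_i,\cdot\rangle$, and let $\mu_i=m_i$. The objective vanishes exactly on $\mathcal F$.

*(S4).* Apply Proposition 3.4 with the vectors $(3,4),(6,-8),(-9,0),(0,4)$. They satisfy $\sum_iv_i=0$ and $\|v_i\|=\omega_i$. Let $\mu_i$ be the law of $\xi_i+sv_i$, where $\xi_i\in v_i^\perp$ satisfies $\ell_i(\xi_i)\sim m_i$, and $s$ is independent and uniform on $[H,H+1]$. Here $H$ is a fixed integer exceeding every $\langle z,v_i\rangle/\omega_i^2$ with $z\in S$.

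For any couplings $\gamma_i$ of $\mu_i$ with a common measure $\nu$,
$$\sum_i\int\omega_i\|x-z\|\,d\gamma_i\ge\sum_i\int\langle v_i,x-z\rangle\,d\gamma_i=\sum_i\int\langle v_i,x\rangle\,d\mu_i.$$
Equality forces $x-z\in\mathbb R_+v_i$ $\gamma_i$-almost everywhere, and hence $\nu\in\mathcal F$. Conversely, each $\nu\in\mathcal F$ attains the bound: send $z$ to its orthogonal projection on $v_i^\perp$ plus $sv_i$. Thus $\mathcal E=\mathcal F$.

In every class, (i) and (ii) hold, and $\nu\mapsto f_\nu$ is an affine bijection onto $K$. With the cutoff $\chi=(1-\operatorname{dist}(\cdot,\mathcal W)/r)^+$, we have
$$\int_0^1gf_\nu\,dx=\kappa^{-1}\int\chi\cdot(g\circ\pi)\,d\nu\qquad\text{for all continuous }g:\mathbb R\to\mathbb R.\tag{4.7}$$
So the bijection is continuous. Since $\mathcal E$ is compact, it is a homeomorphism. ∎

### 4.6. Proof of Theorem 2.5

Write the system of Proposition 3.2 in the form (4.2), with all weights equal to $1$. Put $G_j(x)=\int_0^x(2f_j-1)$ on $[0,1]$ and $G_j=0$ on $[-1,0]$. This identifies $\mathcal D$ with the 1-Lipschitz functions on $[-1,1]$ that vanish on $[-1,0]$.

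Equation (4.2) says that $\sum_o\varsigma_oG_{j(o)}(a_ox+b_o)-b'x$ is constant on $I$, where $b'=2b-\sum_o\varsigma_oa_o$. Represent this constant by a new 1-Lipschitz unknown $G$ on $[0,1]$ with $G(x)=G(x/2)$. We obtain finitely many equations of the form
$$\sum_k\pm G_k(a_kx+b_k)=b'x$$
on closed intervals, in 1-Lipschitz unknowns. Their solutions are in bijection with $K$.

Next, adjoin the successive halves of each unknown through equations $G-\tilde G-\tilde G=0$. Divide each original equation by a power of two exceeding $\sum_ka_k$, and adjoin its partial sums as new unknowns. These are automatically 1-Lipschitz. Every equation now has at most three terms.

We then sort the unknowns into three groups. Replace each unknown $G$ by six copies $G_i^\pm$, $i=1,2,3$, and add unknowns $O_1,O_2,O_3$ on $[-1,1]$. The index $i$ gives the group. Impose:

- $O_1(x)+O_2(x)+O_3(x)=0$, and the three equations obtained by halving one argument;
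- $G_i^++G_j^-+O_k=0$ on the domain of $G$, for each permutation $(i,j,k)$;
- each earlier equation, with its $i$-th term $\pm G$ replaced by $G_i^\pm$, or by $O_i$ if there is no $i$-th term.

The first item makes the $O_i$ constants with zero sum. Subtracting $O_i$ from all unknowns of group $i$ preserves every equation. After this normalization, the second item says that $G_i^\pm=\pm G$ for a single function $G$. So the normalized solutions are in bijection with $K$, and they are bounded by a computable constant $M$.

Translate the domains of the unknowns of group $i$ to positions more than $2M$ apart, and let $\mathcal X_i$ be their union. In any solution, these unknowns form a single 1-Lipschitz function $\psi_i$ on $\mathcal X_i$. Translate the intervals of the equations to disjoint positions, and let $\mathcal Z$ be their union. As the component $[0,1]$ of $\mathcal Z$, use a redundant copy of $G_1^++G_2^-+O_3=0$ on $[0,1]$, where $G$ is the primitive of $2f_1-1$. The system becomes
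$$\sum_{i=1}^3\psi_i\circ T_i=V\quad\text{on }\mathcal Z.\tag{4.8}$$
Here $V$ and the surjections $T_i:\mathcal Z\to\mathcal X_i$ are affine on each component, and the $T_i$ are non-constant there.

Let $\nu$ be uniform on $\mathcal Z$, and put
$$\mu_i=T_{i\#}\nu,\qquad\gamma_i=(T_i,\mathrm{id})_\#\nu,\qquad c_i(x,z)=|x-T_i(z)|+\tfrac13V(z).$$
If 1-Lipschitz functions $\psi_i$ solve (4.8), then the functions $\varphi_i=\frac13V-\psi_i\circ T_i$ have zero sum and satisfy $\varphi_i^{c_i}=\psi_i$. They therefore form an equilibrium with $(\gamma_i)$ and $\nu$. Such $\psi_i$ exist because $K\ne\emptyset$.

Conversely, by Theorem 1.3, any equilibrium transfer functions $(\varphi_i)$ form an equilibrium with these same $(\gamma_i)$ and $\nu$. The functions $\psi_i=\varphi_i^{c_i}$ are 1-Lipschitz. They satisfy $\psi_i\circ T_i+\varphi_i=\frac13V$ almost everywhere, and hence everywhere by continuity. Summing gives (4.8).

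These two correspondences are affine and inverse to each other. On $[0,1]$ we have $\varphi_1'=1-2f_1$. ∎

### 4.7. Proof of Theorem 2.6 and Corollary 2.7

*Proof of Theorem 2.6.* Every non-empty effective set occurs, by Theorem 2.4 and Example 2.3(ii).

Conversely, the sequence of all moments gives an affine topological embedding $\mathsf m:\mathcal P(\mathcal Z)\to[0,1]^{\mathbb N}$. We show that $\mathsf m(\mathcal E)$ is effective. The objective of (MT) is $L$-Lipschitz for $W_1$, with a computable rational $L>0$. At rational discrete measures it can be computed to any accuracy by discretizing the $\mu_i$.

For each $k$, compute a finite $2^{-k}$-net of $\mathcal P(\mathcal Z)$ consisting of rational discrete measures, and evaluate the objective on it to accuracy $L2^{-k}$. Let $E_k$ consist of the net points whose computed value is within $3L2^{-k}$ of the smallest one. Every point of $\mathcal E$ is within $2^{-k}$ of $E_k$, and every point of $E_k$ is $6L2^{-k}$-optimal.

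For a rational linear form $\ell$ in finitely many coordinates, compute a $W_1$-Lipschitz constant $L_\ell$ of $\ell\circ\mathsf m$. List the inequality $\ell\le b$ whenever $\max_{E_k}\ell\circ\mathsf m+L_\ell2^{-k}\le b$ for some $k$. Every listed inequality holds on $\mathsf m(\mathcal E)$. By compactness, every rational inequality that holds strictly on $\mathsf m(\mathcal E)$ is listed. By the Hahn–Banach theorem, the list defines $\mathsf m(\mathcal E)$. ∎

*Proof of Corollary 2.7.* Enumerate all rational linear inequalities on $[0,1]^{\mathbb N}$ as $\ell_j\le b_j$. For $\zeta\in\{0,1\}^{\mathbb N}$, let $C_\zeta$ be the set defined by those with $\zeta_j=1$. A set as in the statement embeds affinely in $[0,1]^{\mathbb N}$, because countably many continuous affine functions separate its points. By the Hahn–Banach theorem, its image is some $C_\zeta$.

Use coordinates $m_w,\theta_{n,w}\in[0,1]$, indexed by $n\ge1$ and finite binary words $w$. Let $C$ be the effective set defined by
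$$m_\emptyset=1,\qquad m_w=m_{w0}+m_{w1},\qquad\theta_{n,w}=\theta_{n,w0}+\theta_{n,w1},\qquad\theta_{n,w}\le m_w,$$
and by $\ell_j(\theta_{\cdot,w})\le b_jm_w$ whenever the $j$-th letter of $w$ is $1$.

Consider the subset of $C$ on which $m_w=1$ for every prefix $w$ of $\zeta$. On this subset, all coordinates belonging to other words vanish, and $\theta_{n,w}=\theta_{n,\emptyset}$ for prefixes $w$. So it is a copy of $C_\zeta$.

Apply Theorem 2.4 to $K_C$. By (4.7), each coordinate $m_w$ equals $\int h_w\,d\nu$ on $\mathcal E$, for some continuous $h_w$. Take $V=-\sum_w\delta_wh_w$, summed over the prefixes of $\zeta$, with $\delta_w>0$ small enough for uniform convergence. Since $C_\zeta\ne\emptyset$, the minimizers of $\int V\,d\nu$ on $\mathcal E$ correspond exactly to the subset above. ∎

### 4.8. Proof of Theorem 2.8

Let $g_n$ be the tent function of integral $1$ on $(2^{-n},2^{1-n})$. For $\nu\in\mathcal P(\mathcal Z)$, let $\Theta_n(\nu)$ be the right-hand side of (4.7) with $g=g_n$. The functional $\Theta_n$ does not depend on the instance, is computable at rational discrete measures, and is $C_04^n$-Lipschitz for $W_1$, where $C_0$ depends only on the class. For the instance attached to a set $K_C$, it returns the coordinate $\theta_n$ on $\mathcal E$.

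(i) By Kleene's recursion theorem [18], a program may use its own text. The construction in Theorem 2.4 does not run the program that it is given. Hence there is a program that first computes its own instance $\mathcal I$ and then does the following for $n=1,2,\dots$:

- it approximates $\Theta_n(\mathsf A(\mathcal I,n))$ by a rational number to within $\frac18$;
- it lists the condition that $f$ equals $1$ on $(2^{-n},2^{1-n})$ if the result is below $\frac12$, and that $f$ equals $0$ there otherwise.

This program presents a singleton, so $\mathcal E=\{\nu^\star\}$. By construction, $|\Theta_n(\mathsf A(\mathcal I,n))-\Theta_n(\nu^\star)|\ge\frac38$ for all $n$. Take $c=3/(8C_0)$.

(ii) Apply (i) to an algorithm that returns an $\epsilon(\mathcal I,n)$-optimal rational discrete measure. The sets $E_k$ of Section 4.7 provide one.

(iii) Take disjoint computably enumerable sets $N_0,N_1\subset\mathbb N$ that no decidable set separates [18]. Let
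$$C=\{\theta\in[0,1]^{\mathbb N}:\theta_n=0\text{ for }n\in N_0,\ \theta_n=1\text{ for }n\in N_1\},$$
and take the instance attached to $K_C$. Suppose that a sequence as in the statement exists. Given $n$, we could then compute a rational number within $\frac14$ of $\theta_n$ for some $\theta\in C$. Comparing it with $\frac12$ would separate $N_0$ from $N_1$, a contradiction.

Finally, apply Theorem 2.5 to the same set $K_C$. The increments of a computable $\varphi_1$ over the intervals $[2^{-n},2^{1-n}]$ would compute a point of $C$, which gives the same contradiction. ∎
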